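\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=0.75]{geometry}
\usepackage[utf8]{inputenc}
\newtheorem{teo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Central limit theorem over non-linear functionals of empirical measures: self-interacting Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Introduction}

This paper describes the fluctuations of
\begin{equation}\label{goal}
U(\mu_N)-U(\mu),\qquad \mu_N=\frac1N\sum_{i=1}^N\delta_{X_i},
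\end{equation}
when $U$ is a non-linear functional and the sample is driven by its own empirical measure:
\begin{equation}\label{chain}
\PP(X_{N+1}\in\cdot\mid X_1,\dots,X_N)=P_{\mu_N}(X_N,\cdot).
\end{equation}
Here $(P_m)$ is a family of Markov kernels on a general state space, depending non-linearly on the probability measure $m$. If $\Pi(m)$ is the invariant law of $P_m$, the candidate limits are the equilibria $\mu=\Pi(\mu)$. Such chains include P\'olya urns with infinitely many colours. They also include the algorithms that compute a quasi-stationary distribution or a McKean--Vlasov equilibrium from a single trajectory.

Without interaction, Jourdain and Tse \cite{JT} proved the asymptotic normality of \eqref{goal} for i.i.d.\ samples, and Flenghi and Jourdain \cite{FJ} proved it for Markov chains. Both papers replace $\mu$ by the observations one at a time, which produces a martingale. The error is negligible when the linear functional derivative of $U$ is H\"older continuous in total variation with an exponent larger than $1/2$.

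The general model \eqref{chain} is due to Del Moral and Miclo \cite{DM1,DM2}. Under contraction assumptions they obtained convergence and $L^p$ rates, which deteriorate when the interaction is strong. On a finite state space, $\mu_N$ is a finite-dimensional stochastic approximation. Its leading fluctuations are then known to depend on the position of the spectrum of $D=d\Pi(\mu)$ relative to the line $\re z=1/2$ \cite{Pe,Fo,Zh}. On infinite state spaces, the central limit theorems that we know require a special structure. In the algorithms treated in \cite{BDD,FMPV}, either the invariant law is fixed or the measure that drives the chain comes from an auxiliary process. Bena\"im and Raimond \cite{BR} treat diffusions on a compact manifold with a smooth pair interaction, in the $\sqrt N$ regime. Janson, Mailler and Villemonais \cite{JMV} treat all three regimes for balanced urns, where the dynamics is linear.

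The obstacle to a general result is that $\Pi$ is naturally differentiable in total variation, and $\mu_N$ does not converge in this norm unless $\mu$ is discrete. So the usual bound on $\Pi(\mu_N)-\mu-D(\mu_N-\mu)$ does not even tend to zero.

Our purpose is to remove this obstacle and to describe \eqref{goal} down to its Gaussian fluctuations. Let $\lambda<1$ be the largest real part in the spectrum of $D$. Suppose that the spectral values with $\re z\ge1/2$ are poles of the resolvent, and that $U$ and $m\mapsto P_m$ are of class $C^s$ in a weighted total variation norm, with
\[
s>\max\Big(\frac32,\frac1{2(1-\lambda)}\Big).
\]
If no spectral value lies on the line $\re z=1/2$, we prove that, on the event that the chain is attracted by $\mu$,
\begin{equation}\label{intro}
\sqrt N\Big(U(\mu_N)-U(\mu)-\sum_{\kappa,j}W_{\kappa,j}\frac{(\log N)^j}{N^{\kappa}}\Big)\overset{d}{\Longrightarrow}
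\mathcal N\Big(0,\frac1{2\pi}\int_{\mathbb R}\sigma^2\big(dU(\mu)(\tfrac12+i\omega-D)^{-1}\big)d\omega\Big).
\end{equation}
Here $\sigma^2$ is the asymptotic variance for the frozen kernel $P_\mu$. The sum is finite and its coefficients are random. Its exponents are the sums of numbers $1-z$, with $z$ in the spectrum of $D$, whose real part is at most $1/2$. For $\lambda<1/2$ the sum is empty, and \eqref{intro} is an ordinary central limit theorem. Spectral values on the critical line only add a logarithmic factor to the normalization and change the variance. Neither bound on $s$ can be lowered. To our knowledge, even the case $\lambda<1/2$ is new for the general model.

The starting point is an observation about \cite{JT,FJ}. The interpolating measure $\frac kN\mu_k+(1-\frac kN)\mu$ used there is the value at time $\log(N/k)$ of the solution of $\dot m=\mu-m$ started from $\mu_k$. We use instead the flow $\Phi$ of $\dot m=\Pi(m)-m$, the limiting equation of \cite{BLR}, and expand $U\circ\Phi_t$ for large $t$ in a space of smooth functionals. Composing with the limiting flow is a known device for mean-field particle systems \cite{JT,DT}. Our use of the Poisson equation follows \cite{BMP}, and the expansion of the flow is of the type studied by Foias and Saut \cite{FS}. Gaussian corrections around martingale limits go back to Heyde \cite{He}. Expansions like \eqref{intro} are known for linear urns with finitely many colours \cite{Mu}, for branching processes \cite{Ja,IKM} and for one-dimensional non-linear recursions \cite{MRS}.

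Section 1 gives the definitions, the theorems and three applications. Section 2 contains the proofs.

\section{Main Results}

\subsection{Weighted total variation and the linear functional derivative}

Let $E$ be a Polish space and let $w:E\to[1,\infty)$ be measurable. The choice $w=1$ is allowed. We denote by $\cV$, $\cM$ and $\mathcal K$ the Banach spaces of complex measurable functions, measures and kernels for which
\[
\|f\|=\sup_x\frac{|f(x)|}{w(x)},\qquad \|\tau\|=|\tau|(w),\qquad \|Q\|=\sup_x\frac{\|Q(x,\cdot)\|}{w(x)}
\]
are respectively finite. Let $\cM_0\subset\cM$ be the measures of mass zero and $\cP\subset\cM$ the probability measures. Topological notions on $\cP$ refer to this norm, and measurability refers to the maps $m\mapsto m(f)$. Weak convergence is written $\rightharpoonup$.

An \emph{integral form} is a linear form on $\cM_0$ of the type $\ell(\tau)=\tau(f)$ with $f\in\cV$. The function $f$ is unique up to a constant, and one may take $f(y)=\ell(\delta_y-m)$ for any $m\in\cP$. Hence the integral forms are a closed subspace of the dual of $\cM_0$.

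A map $\Psi$ from a relatively open set $O\subset\cP$ to a Banach space is differentiable at $m$ if
\[
\Psi(m')=\Psi(m)+d\Psi(m)(m'-m)+o(\|m'-m\|),\qquad m'\in O,
\]
for a bounded linear map $d\Psi(m)$ on $\cM_0$. This map is unique because $\cP-m$ spans $\cM_0$. Higher differentials are defined by iteration and are required to be symmetric.

\begin{definition}
A continuously differentiable $V:O\to\mathbb C$ is \emph{regular} if it is measurable and each $dV(m)$ is an integral form. Its linear functional derivative is then $\frac{\delta V}{\delta m}(m,y)=dV(m)(\delta_y-m)$. A continuously differentiable map $\Psi$ with values in $\cV$, $\cM$ or $\mathcal K$ is regular if its evaluations $\Psi(m)(x)$, $\Psi(m)(f)$ or $\Psi(m)f(x)$ are regular in $m$ and jointly measurable in $(m,x)$.

Let $s>1$ and $\bar s=\lceil s\rceil-1$. A regular map on $\cP$ is \emph{of class $C^s$} if it is $\bar s$ times differentiable and if, on every bounded set, its differentials of order at most $\bar s$ are bounded and the last one is $(s-\bar s)$-H\"older continuous.
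\end{definition}

By Fubini's theorem, regularity is preserved by products, by compositions and by integration over a parameter. It is also preserved under uniform convergence of the maps and of their differentials. No continuity in $x$ or $y$ is required, and none for the weak topology.

\subsection{The Poisson equation and the limiting flow}

Let $(P_m)_{m\in\cP}$ be Markov kernels on $E$, let $(X_i)_{i\ge1}$ satisfy \eqref{chain}, and let $U:\cP\to\mathbb R$. We make the following assumptions.
\begin{description}
\item[L1] There are $q>2$, $\gamma\in(0,1)$ and $K<\infty$ such that $P_m(w^q)\le\gamma w^q+K$ for all $m\in\cP$. Moreover $\E\,w(X_1)^q<\infty$.
\item[L2] Each $P_m$ has an invariant law $\Pi(m)\in\cP$. There are $C<\infty$ and $\chi\in(0,1)$ such that $\|P_m^k-1\otimes\Pi(m)\|\le C\chi^k$ for all $m\in\cP$ and $k\ge0$.
\item[R] The maps $m\mapsto P_m\in\mathcal K$ and $U$ are of class $C^s$ for some $s>3/2$.
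\end{description}
By Harris' theorem \cite{HM}, \textbf{L2} follows from \textbf{L1} and a minorization on the sublevel sets of $w$ that is uniform in $m$. Taking $k=0$ in \textbf{L2} shows that $\Pi$ is bounded.

Fix $m_*\in\cP$ and set
\[
S_m=(I-1\otimes m_*)\sum_{k\ge0}\big(P_m^k-1\otimes\Pi(m)\big)+1\otimes\Pi(m).
\]
This kernel is bounded uniformly in $m$. It is the inverse of $I-P_m+1\otimes m_*$ in the Banach algebra $\mathcal K$, and $\Pi(m)=m_*S_m$. Hence $S$ and $\Pi$ are of class $C^s$. For $f\in\cV$, the function $F=S_mf$ solves the Poisson equation
\begin{equation}\label{poisson}
F-P_mF=f-\Pi(m)(f).
\end{equation}

The equation $\dot m=\Pi(m)-m$, written as
\begin{equation}\label{flow}
\Phi_t(m)=e^{-t}m+\int_0^te^{u-t}\,\Pi(\Phi_u(m))\,du,
\end{equation}
defines by Picard iteration a semiflow $(\Phi_t)_{t\ge0}$ on $\cP$.

From now on $\mu$ is an equilibrium: $\Pi(\mu)=\mu$. It need not be unique. Define an operator on $\cM_0$ and its spectral bound by
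\[
D\tau=d\Pi(\mu)\tau=\mu\,\big(dP(\mu)\tau\big)\,S_\mu,\qquad \lambda=\max\{\re z:z\in\operatorname{Sp}(D)\}.
\]
For an integral form $\ell$ represented by $f$, put
\[
\sigma^2(\ell)=\mu(|F|^2)-\mu(|P_\mu F|^2),\qquad F=S_\mu f.
\]
This is the square of a continuous Hilbert seminorm. For real $f$ it is the asymptotic variance of $f$ along the Markov chain with kernel $P_\mu$. Finally, the event that the chain is \emph{attracted by $\mu$} is
\[
\Omega_\mu=\Big\{\lim_{t\to\infty,\ t\in\mathbb N}\ \limsup_{N\to\infty}\|\Phi_t(\mu_N)-\mu\|=0\Big\}.
\]

\subsection{Statement of the theorems}

We use two hypotheses on the equilibrium.
\begin{description}
\item[S1] $\lambda<1$.
\item[S2] Every point of $\Lambda=\operatorname{Sp}(D)\cap\{\re z\ge1/2\}$ is a pole of the resolvent of $D$, and $s(1-\lambda)>1/2$.
\end{description}
Both hold when $\lambda<1/2$. The condition on poles holds whenever a power of $D$ is compact, but poles of infinite multiplicity are also allowed. The first theorem identifies $\Omega_\mu$.

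\begin{teo}[LLN for self-interacting chains]\label{lln}
Assume \textbf{L1}, \textbf{L2}, \textbf{R} and \textbf{S1}. Then $\mu_N\rightharpoonup\mu$ almost surely on $\Omega_\mu$. Moreover:
\begin{enumerate}
\item[(i)] If $\Phi_t\to\mu$ uniformly on bounded sets as $t\to\infty$, then $\PP(\Omega_\mu)=1$.
\item[(ii)] If $\|\Pi(m_j)-\mu\|\to0$ for every bounded sequence with $m_j\rightharpoonup\mu$, then $\Omega_\mu=\{\mu_N\rightharpoonup\mu\}$ almost surely.
\end{enumerate}
\end{teo}

Under \textbf{S1} and \textbf{S2}, the set $\Lambda$ is finite, and so is
\[
\cE=\Big\{\kappa=\sum_{i=1}^j(1-z_i)\ :\ j\ge1,\ z_1,\dots,z_j\in\Lambda,\ \re\kappa\le\frac12\Big\}.
\]
A \emph{quasi-polynomial} is a function $t\mapsto\sum_{\kappa\in\cE}e^{-\kappa t}p_\kappa(t)$, where the $p_\kappa$ are polynomials with coefficients in a complex Banach space.

Let $\ell=dU(\mu)$ and $\ell_z=\ell\,(z-D)^{-1}$. The function $z\mapsto\ell_z$ is meromorphic near the half-plane $\re z\ge1/2$. Its values are integral forms, by the Neumann series for large $|z|$ and analytic continuation. Let $p$ be the largest order of its poles on the line $\re z=1/2$, with $p=0$ if there are none.

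\begin{teo}[CLT for self-interacting chains]\label{clt}
Assume \textbf{L1}, \textbf{L2}, \textbf{R}, \textbf{S1} and \textbf{S2}. There is a real-valued random quasi-polynomial $\cW$, defined on $\Omega_\mu$, such that the following holds conditionally on any event $B\subset\Omega_\mu$ of positive probability.
\begin{enumerate}
\item[(i)] If $p=0$, then
\[
\sqrt N\,\big(U(\mu_N)-U(\mu)-\cW(\log N)\big)\overset d\Longrightarrow\mathcal N\Big(0,\frac1{2\pi}\int_{\mathbb R}\sigma^2(\ell_{1/2+i\omega})\,d\omega\Big).
\]
\item[(ii)] If $p\ge1$, then, with $\phi_z=\lim_{\zeta\to z}(\zeta-z)^p\ell_\zeta$,
\[
\sqrt{\frac N{(\log N)^{2p-1}}}\,\big(U(\mu_N)-U(\mu)-\cW(\log N)\big)\overset d\Longrightarrow\mathcal N\Big(0,\sum_{z\in\Lambda,\ \re z=1/2}\frac{\sigma^2(\phi_z)}{(2p-1)\,((p-1)!)^2}\Big).
\]
\end{enumerate}
In particular, if $\lambda<1/2$, then $\cW=0$ and $\sqrt N(U(\mu_N)-U(\mu))$ converges to a centered Gaussian law with variance $\int_0^\infty e^{-t}\sigma^2(\ell e^{tD})\,dt$.
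\end{teo}

The last theorem shows that the random correction is really present when $\lambda>1/2$.

\begin{teo}[Exact rate for strong interactions]\label{rate}
In the setting of Theorem \ref{clt}, suppose that $\lambda>1/2$ is a simple pole of the resolvent and is the only spectral value with real part $\lambda$. Then $N^{1-\lambda}(U(\mu_N)-U(\mu))$ converges in probability on $\Omega_\mu$ to a random variable $W$. If $\phi=\lim_{z\to\lambda}(z-\lambda)\ell_z$ satisfies $\sigma^2(\phi)>0$, then $\PP(\Omega_\mu\cap\{W=c\})=0$ for every $c\in\mathbb R$.
\end{teo}

\begin{remark}
If $P_m$ does not depend on $m$, then $D=0$, $\PP(\Omega_\mu)=1$ and the variance is $\sigma^2(\ell)$, as in \cite[Theorem 6]{FJ}. The hypotheses are not nested. That theorem allows $q=2$ and uses a weaker, local H\"older condition, but it also assumes that the derivative is continuous for the Wasserstein distance. More generally, if $\Pi$ is Lipschitz with a constant $c<1/2$, then $\lambda\le c$ and $\|\Phi_t(m)-\mu\|\le e^{-(1-c)t}\|m-\mu\|$. The $\sqrt N$ central limit theorem then holds without conditioning. We make no claim when $\lambda\ge1$ or when $\Lambda$ contains points other than poles.
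\end{remark}

\begin{remark}[The two bounds on $s$ are sharp]
Let $w=1$, let the $X_i$ be i.i.d.\ with a non-atomic law $\mu$, and let $U(m)=\sum_xm(\{x\})^{3/2}$. Then $U$ is of class $C^{3/2}$, $dU(\mu)=0$ and $\cE=\emptyset$. However $\sqrt N(U(\mu_N)-U(\mu))=1$.

Next let $\mu$ be uniform on $\{-1,1\}$ and let $P_m(x,\cdot)=\lambda m+(1-\lambda)\mu$ with $1/2<\lambda<1$. Let $U(m)=|\int x\,m(dx)|^s$, where $s\in(1,\frac1{2(1-\lambda)}]$ is not an integer. Again $dU(\mu)=0$. By Theorem \ref{rate} applied to the mean, $N^{s(1-\lambda)}U(\mu_N)$ has a finite non-zero limit in probability. Since $s(1-\lambda)\le1/2$ does not belong to $\cE$, the conclusion of Theorem \ref{clt} fails.
\end{remark}

In the first two examples, $w=1$ and $Q$ is a bounded non-negative kernel such that
\begin{equation}\label{twosided}
c\,\nu\le Q^{j}(x,\cdot)\le C\,\nu\quad\text{for all }x,
\end{equation}
for some $j\ge1$, some $c,C>0$ and some probability measure $\nu$. By Birkhoff's theorem \cite{Bi}, there are $\theta>0$, $\mu\in\cP$ and a function $h$, bounded above and away from zero, such that $\|\theta^{-k}Q^k-h\otimes\mu\|\to0$ geometrically. The operator $Q^j$ is weakly compact on $\cM$, so $Q^{2j}$ is compact by the Dunford--Pettis theorem. Put $\Sigma=\operatorname{Sp}(Q)\setminus\{\theta\}$.

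\begin{ex}[Unbalanced urns with infinitely many colours]
Each time the colour $x$ is drawn, the measure $Q(x,\cdot)$ is added to the urn. Its mass may depend on $x$. Thus $P_m(x,\cdot)=\Pi(m)=mQ/m(Q1)$. By \eqref{twosided}, $Q1$ is bounded away from zero, so this map is of class $C^s$ for every $s$. The flow is
\[
\Phi_t(m)=\frac{me^{u(t)Q}}{m(e^{u(t)Q}1)},\qquad u(0)=0,\quad \dot u(t)=\frac1{\Phi_t(m)(Q1)}\ge\frac1{\|Q\|},
\]
and it converges to $\mu$ uniformly. So $\PP(\Omega_\mu)=1$. The operator $D$ is induced by $Q/\theta$ on $\cM/\mathbb C\mu\simeq\cM_0$, and its spectrum is $\Sigma/\theta$. Theorem \ref{clt} therefore applies to every such urn and every sufficiently smooth $U$. Laws of large numbers for unbalanced urns are in \cite{MV}, while the fluctuation results of \cite{JMV} assume balance.
\end{ex}

\begin{ex}[Quasi-stationary distributions]
Let $Q$ be sub-Markovian with $\theta<1$, so that $\mu$ is its quasi-stationary distribution. The algorithm of Aldous, Flannery and Palacios \cite{AFP} restarts the killed chain from its empirical measure:
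\[
P_m(x,\cdot)=Q(x,\cdot)+(1-Q1(x))\,m.
\]
This kernel is affine in $m$, and $P_m^j(x,\cdot)\ge c\nu$ gives \textbf{L2}. One has $\Pi(m)=mG/m(G1)$ with $G=(I-Q)^{-1}$. The previous computation, with $G$ in place of $Q$, yields
\[
\PP(\Omega_\mu)=1,\qquad \operatorname{Sp}(D)=\Big\{\frac{1-\theta}{1-z}:z\in\Sigma\Big\},\qquad\lambda<1.
\]
All spectral values except possibly $1-\theta$ are poles. So Theorem \ref{clt} applies to every sufficiently smooth $U$ as soon as $\theta>1/2$. The central limit theorems of \cite{BC,BGZ} concern finite state spaces. On compact spaces, \cite{BCP} proves almost sure convergence.
\end{ex}

\begin{ex}[McKean--Vlasov equilibria from one trajectory]
On $\mathbb R^d$, let $w(x)=1+|x|^\beta$ with $\beta>0$, and consider
\[
X_{N+1}=b_0(X_N)+\int b_1(X_N,y)\,\mu_N(dy)+Z_{N+1}.
\]
The $Z_i$ are i.i.d.\ non-degenerate Gaussian vectors, $b_1$ is bounded and continuous, and $b_0$ is measurable with $|b_0(x)|\le c|x|+C$ for some $c<1$. This is a discrete-time version of the scheme studied in \cite{DJL}. Hypotheses \textbf{L1} and \textbf{L2} hold. Differentiating the Gaussian density in its mean shows that $m\mapsto P_m$ is of class $C^s$ for every $s$.

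Let $\mu$ be any equilibrium. From $\Pi(m)-\mu=\mu(P_m-P_\mu)S_m$ we get
\[
\|\Pi(m)-\mu\|\le C\int w(x)\,\big|(m-\mu)(b_1(x,\cdot))\big|\,\mu(dx),
\]
so Theorem \ref{lln}(ii) applies when $\lambda<1$. Also $\mu(dP(\mu)\tau)=\int\tau(b_1(x,\cdot))\cdot\Xi(x)\,\mu(dx)$, where $\Xi(x)$ is the gradient of the Gaussian density with respect to its mean. The map $\Xi$ is Bochner integrable in $L^1(w\,dy)^d$. Approximating it by simple functions shows that $D$ is compact. Thus, at every linearly stable equilibrium and for every sufficiently smooth $U$, Theorem \ref{clt} holds on $\{\mu_N\rightharpoonup\mu\}$. No convexity or smallness of the interaction is needed.
\end{ex}

\section{Proof of the Results}

We assume \textbf{L1}, \textbf{L2}, \textbf{R} and \textbf{S1} throughout, and put
\[
A=D-I,\qquad \alpha=\min(s-1,1)\in(\tfrac12,1],\qquad \cF_k=\sigma(X_1,\dots,X_k).
\]
We fix $a$ with $0<a<\min(1-\lambda,1/2)$. When \textbf{S2} holds, we choose it so that $sa>1/2$ and no integer multiple of $a$ equals $\re(1-z)$ for some $z\in\Lambda$. The constant $C$ may change from line to line.

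\subsection{The Flow}

By Gronwall's lemma, $\Phi_t$ is differentiable and $d\Phi_t(m)=J_{t,0}(m)$, where $J_{t,u}(m)$ is the propagator of $\dot\tau=(d\Pi(\Phi_t(m))-I)\tau$. The series expansion of this propagator shows that $\Phi_t$ is regular. Moreover
\begin{equation}\label{Jdiff}
d\Phi_t(m)-d\Phi_t(m')=\int_0^tJ_{t,u}(m)\big[d\Pi(\Phi_u(m))-d\Pi(\Phi_u(m'))\big]J_{u,0}(m')\,du.
\end{equation}
So on bounded sets and for bounded times, $d\Phi_t$ is bounded and $\alpha$-H\"older continuous.

For $a<a'<1-\lambda$ we have $\|e^{tA}\|\le Ce^{-a't}$. We also have $\|d\Pi(m)-D\|\le C\|m-\mu\|^\alpha$ near $\mu$. Duhamel's formula and Gronwall's lemma then give $\varrho>0$ such that, for $m$ in the convex set $\{m\in\cP:\|m-\mu\|<4\varrho\}$,
\begin{equation}\label{local}
\|\Phi_t(m)-\mu\|\le Ce^{-at}\|m-\mu\|,\qquad\|J_{t,u}(m)\|\le Ce^{-a(t-u)}.
\end{equation}
On this set, the Lipschitz constant of $\Phi_t$ is therefore at most $Ce^{-at}$. By \eqref{Jdiff}, so is the $\alpha$-H\"older constant of $d\Phi_t$.

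Fix an integer $L>\sup_m\|\Pi(m)\|$ and define
\[
O_i=\Big\{m\in\cP:\ \|m\|<iL,\ \ \sup_{t\ge L}\|\Phi_t(m)-\mu\|<i\varrho\Big\},\qquad i=1,2,3.
\]
These sets are measurable, contain $\mu$, and satisfy $\Phi_t(O_i)\subset O_i$. By the Lipschitz bounds above they are relatively open, and there is $r>0$ such that the $r$-neighbourhood of $O_i$ in $\cP$ lies in $O_{i+1}$ for $i=1,2$. For a differentiable map $\Psi$ from $O_i$ to a Banach space, set
\[
\tn{\Psi}_i=\sup_{m}\big(\|\Psi(m)\|+\|d\Psi(m)\|\big)+\sup_{m\ne m'}\Big(\frac{\|\Psi(m)-\Psi(m')\|}{\|m-m'\|}+\frac{\|d\Psi(m)-d\Psi(m')\|}{\|m-m'\|^\alpha}\Big),
\]
where $m,m'$ range over $O_i$. This is a complete norm, and bounded multilinear maps act continuously for it. Writing $\Phi_t=\Phi_{t-L}\circ\Phi_L$ for $t\ge L$ and using the chain rule, we obtain for all $t\ge0$
\begin{equation}\label{decay}
\tn{\Phi_t-\mu}_i\le Ce^{-at},\qquad \tn{V\circ\Phi_t-V(\mu)}_i\le Ce^{-at}\tn V_i.
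\end{equation}

The central limit theorem needs a rate larger than $1/2$ in \eqref{decay}. The next lemma shows that only finitely many terms stand in the way. Under \textbf{S2}, let $\pi_z$ be the spectral projection of $D$ at $z\in\Lambda$, and let $\pi_-=I-\sum_{z\in\Lambda}\pi_z$. Choose $b\in(1/2,sa)$ so close to $1/2$ that the following two conditions hold. The spectrum of $A$ on the range of $\pi_-$ lies in $\{\re z<-b\}$. No finite sum of numbers $1-z$, $z\in\Lambda$, has its real part in $(1/2,b]$.

\begin{lemma}\label{expansion}
Assume \textbf{S2} and let $U_t=U\circ\Phi_t-U(\mu)$. There is a real-valued quasi-polynomial $(G_t)_{t\in\mathbb R}$, whose coefficients are regular functionals on $O_3$ with finite norm $\tn\cdot_3$, such that
\[
\tn{U_t-G_t}_3\le Ce^{-bt},\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
All estimates in this proof are in the norm $\tn\cdot_3$. Differential equations and integrals in time are understood for each fixed $m$, and the norm of an integral is bounded by the integral of the norms. Put $y_t=\Phi_t-\mu$.

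Let $\Psi$ be $\Pi$ or $U$, and let $\rho$ be the remainder in its Taylor expansion of order $\bar s$ at $\mu$. On the ball of $\cP$ with center $\mu$ and radius $u$, for bounded $u$, we have $\|\rho\|\le Cu^s$ and $\|d\rho\|\le Cu^{s-1}$. On the same ball the $\alpha$-H\"older constant of $d\rho$ is at most $Cu^{s-1-\alpha}$. With \eqref{decay} and the chain rule, this gives
\begin{equation}\label{taylor}
\Psi\circ\Phi_t-\Psi(\mu)=\sum_{j=1}^{\bar s}\frac1{j!}\,d^j\Psi(\mu)(y_t,\dots,y_t)+O(e^{-sat}).
\end{equation}

Suppose that $y_t=Y_t+O(e^{-ct})$, where $Y$ is a quasi-polynomial and $c<b$ is a multiple of $a$. By \eqref{decay} this holds with $Y=0$ and $c=a$. We show that $c$ can be replaced by $c'=\min(c+a,b)$, with a new $Y$.

Every quasi-polynomial is $O(e^{-at})$, because $\re\kappa\ge1-\lambda>a$ on $\cE$. So replacing $y$ by $Y$ in the terms $j\ge2$ of \eqref{taylor} costs $O(e^{-(c+a)t})$. In the resulting products, each exponent either belongs to $\cE$ or has real part larger than $b$. Taking $\Psi=\Pi$, we get
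\[
\dot y_t=Ay_t+\tilde Y_t+\epsilon_t,\qquad \epsilon_t=O(e^{-c't}),
\]
with $\tilde Y$ a quasi-polynomial.

For $\kappa\in\cE$, the operator $A+\kappa$ is invertible or nilpotent on the range of each of the projections $\pi_-$ and $\pi_z$. In both cases, for every polynomial $p_\kappa$, the equation $\dot x=(A+\kappa)x+p_\kappa(t)$ has a polynomial solution. Hence $\dot Y^*=AY^*+\tilde Y$ has a quasi-polynomial solution with the same exponents as $\tilde Y$. The difference $v=y-Y^*$ solves $\dot v=Av+\epsilon$.

By Duhamel's formula, $\pi_-v_t=O(e^{-c't})$, and $\pi_zv_t=O(e^{-c't})$ if $\re(1-z)>c'$. If $\re(1-z)<c'$, then
\[
\pi_zv_t=e^{tA}\Big(\pi_zv_0+\int_0^\infty e^{-uA}\pi_z\epsilon_u\,du\Big)-\int_t^\infty e^{(t-u)A}\pi_z\epsilon_u\,du.
\]
The first term is a quasi-polynomial with the single exponent $1-z$, and the second is $O(e^{-c't})$. The case $\re(1-z)=c'$ is excluded by the choice of $a$ and by $b>1/2$. This completes the induction step.

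After finitely many steps $c=b$. Then \eqref{taylor} with $\Psi=U$ gives $G$. A quasi-polynomial that is $O(e^{-bt})$ vanishes identically. Applied to $G-\bar G$, this shows that $G$ is real. Applied in the quotient by the closed subspace of regular functionals, which contains every $U_t$, it shows that the coefficients of $G$ are regular.
\end{proof}

\subsection{The Law of Large Numbers}

By \textbf{L1}, $\sup_k\E\,w(X_k)^q<\infty$ and $\mu(w^q)<\infty$. Since $q>2$, the Borel--Cantelli lemma gives $w(X_k)\le\sqrt k$ for all large $k$. The martingale increments $w(X_{k+1})-P_{\mu_k}w(X_k)$ are bounded in $L^2$, so their averages tend to $0$ almost surely. By Jensen's inequality $P_mw\le\gamma^{1/q}w+K^{1/q}$. It follows that
\begin{equation}\label{bounded}
\sup_N\|\mu_N\|<\infty\quad a.s.
\end{equation}

Given $L$, let $n_0$ be a large integer and set
\[
T=\inf\{k\ge n_0:\ \mu_k\notin O_1\ \text{ or }\ w(X_k)>\sqrt k\},\qquad\Gamma=\{T=\infty\}.
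\]
By \eqref{local} and \eqref{bounded}, $\Omega_\mu$ is covered, up to a null set, by the countably many events $\Gamma$ obtained by varying $L$ and $n_0$. This remains true if $n_0$ must exceed a threshold depending on $L$. We now fix $L$ and $n_0$, and allow constants to depend on them. We write
\[
Z=O_\Gamma(u)\quad\text{for}\quad\E\big(1_\Gamma|Z|\big)\le Cu.
\]
On $\Gamma$, for $k\ge n_0$,
\begin{equation}\label{step}
\|\mu_{k+1}-\mu_k\|\le\frac{w(X_{k+1})+L}{k+1},\qquad \Big\|\Phi_{\log(1+1/k)}(\mu_k)-\mu_k-\frac{\Pi(\mu_k)-\mu_k}{k+1}\Big\|\le\frac C{k^2}.
\end{equation}
We take $n_0$ so large that $\mu_{k+1}$ and $\Phi_{\log(1+1/k)}(\mu_k)$ are then at distance less than $r$ from $\mu_k$, and that $(1+2L)n_0^{-a/4}<r$.

For an $\cF_k$-measurable function $F\in\cV$ with $\|F\|\le C$ on $\{k<T\}$, put
\[
\xi_k(F)=1_{\{k<T\}}\big(F(X_{k+1})-P_{\mu_k}F(X_k)\big).
\]
These are martingale increments, bounded in $L^q$.

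A \emph{block} is a pair of integers with $n_0\le n\le n'\le2n$. Sums over a block run over $n\le k<n'$. A family of jointly measurable maps $h_k:O_2\to\cV$, $n\le k<n'$, is \emph{$c$-admissible} if
\[
\|h_k(m)\|\le c,\qquad\|h_k(m)-h_k(m')\|\le c\|m-m'\|^\alpha,\qquad\|h_{k}(m)-h_{k-1}(m)\|\le c\,n^{-\alpha}.
\]
All estimates below are uniform over blocks.

\begin{lemma}\label{lempoisson}
If $(h_k)$ is $c$-admissible, then
\[
\sum_k\frac{h_k(\mu_k)(X_{k+1})-\Pi(\mu_k)(h_k(\mu_k))}{k+1}=\sum_k\frac{\xi_k(S_{\mu_k}h_k(\mu_k))}{k+1}+O_\Gamma(c\,n^{-\alpha})=O_\Gamma(c\,n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\psi_k=P_{\mu_k}S_{\mu_k}h_k(\mu_k)/(k+1)$. By \eqref{poisson}, the two sums differ on $\Gamma$ by
\[
\sum_k\big(\psi_k(X_k)-\psi_k(X_{k+1})\big)=\psi_n(X_n)-\psi_{n'-1}(X_{n'})+\sum_{n<k<n'}(\psi_k-\psi_{k-1})(X_k).
\]
The maps $P$ and $S$ are Lipschitz on bounded sets. So \eqref{step} gives $\|\psi_k\|\le Cc/n$ and $\|\psi_k-\psi_{k-1}\|\le Cc\,n^{-1-\alpha}w(X_k)$. The first equality follows because $\E\,w(X_k)^2$ is bounded. The second follows from the orthogonality of martingale increments.
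\end{proof}

\begin{lemma}\label{leminterp}
Let $V$ be a regular functional on $O_2$ with $\tn V_2\le1$. Given a block, let $V_k=V\circ\Phi_{\log(n'/k)}$ and $F_k(m)=S_m\frac{\delta V_k}{\delta m}(m,\cdot)$. Then
\begin{equation}\label{interp}
V(\mu_{n'})-V(\Phi_{\log(n'/n)}(\mu_n))=\sum_k\frac{\xi_k(F_k(\mu_k))}{k+1}+O_\Gamma(n^{-\alpha})=O_\Gamma(n^{-1/2}).
\end{equation}
Moreover, for $N\ge n_0$,
\begin{equation}\label{llnrate}
V(\mu_N)-V(\mu)=O_\Gamma(N^{-a}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{decay}, $\tn{V_k}_2\le C$. Since $V_k=V_{k+1}\circ\Phi_{\log(1+1/k)}$, we also have on $O_2$
\begin{equation}\label{time}
|V_{k+1}-V_k|\le C/n,\qquad\|dV_{k+1}-dV_k\|\le Cn^{-\alpha}.
\end{equation}
The left-hand side of \eqref{interp} is the sum over the block of
\[
V_{k+1}(\mu_{k+1})-V_k(\mu_k)=V_{k+1}(\mu_{k+1})-V_{k+1}(\Phi_{\log(1+1/k)}(\mu_k)).
\]
On $\Gamma$, both arguments on the right lie in a convex ball around $\mu_k$ that is contained in $O_2$. We expand to first order at $\mu_k$ and use \eqref{step} and \eqref{time}. The difference equals
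\[
\frac{dV_k(\mu_k)\big(\delta_{X_{k+1}}-\Pi(\mu_k)\big)}{k+1}
\]
up to an error of at most $Cn^{-1-\alpha}w(X_{k+1})^2$. The family $h_k(m)=\frac{\delta V_k}{\delta m}(m,\cdot)$ is $C$-admissible, so Lemma \ref{lempoisson} gives \eqref{interp}.

Now let $n_j=2^jn_0$, and cut $[n_0,N]$ at the points $n_j$. On each resulting block $(n,n')$, apply \eqref{interp} to $V\circ\Phi_{\log(N/n')}-V(\mu)$. The left-hand sides telescope, and \eqref{decay} gives
\[
V(\mu_N)-V(\mu)=O_\Gamma\Big(N^{-a}+\sum_{j:\,n_j\le N}(n_j/N)^an_j^{-1/2}\Big).
\]
This is \eqref{llnrate}, because $a<1/2$.
\end{proof}

\begin{lemma}\label{lemaverage}
Let $(h_k)$ be $c$-admissible. Suppose in addition that each $h_k$ is regular and $\tn{h_k}_2\le c$. Then
\[
\frac1n\sum_k\big(h_k(\mu_k)(X_k)-\mu(h_k(\mu))\big)=O_\Gamma(c\,n^{-a}).
\]
\end{lemma}

\begin{proof}
The summation by parts in Lemma \ref{lempoisson} shows that replacing $X_k$ by $X_{k+1}$ costs $O_\Gamma(c\,n^{-\alpha})$. Lemma \ref{lempoisson}, applied to $\frac{k+1}nh_k$, then replaces $h_k(\mu_k)(X_{k+1})$ by $\Pi(\mu_k)(h_k(\mu_k))$ at the cost $O_\Gamma(c\,n^{-1/2})$. It remains to apply \eqref{llnrate} to each functional $m\mapsto\Pi(m)(h_k(m))$.
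\end{proof}

\begin{proof}[Proof of Theorem \ref{lln}]
Let $f$ be bounded and $\eta>0$. By \eqref{llnrate} with $V(m)=m(f)$, we have $\mu_N(f)\to\mu(f)$ almost surely on $\Gamma$ along $N=\lceil(1+\eta)^j\rceil$. Between two consecutive such times, $\mu_N(f)$ moves by at most $(2\eta+o(1))\sup|f|$. So the whole sequence converges. Letting $f$ range over a countable convergence-determining family proves the first assertion. Assertion (i) follows from \eqref{bounded}.

For (ii), suppose that $\mu_N\rightharpoonup\mu$, and put $m^N_t=\mu+e^{-t}(\mu_N-\mu)$. By \eqref{flow} and \eqref{bounded}, there is an almost surely finite $C$ such that
\[
\|\Phi_t(\mu_N)-m_t^N\|\le C\int_0^t\|\Phi_u(\mu_N)-m^N_u\|\,du+\int_0^t\|\Pi(m_u^N)-\mu\|\,du.
\]
The last integral tends to $0$ by dominated convergence. Gronwall's lemma gives
\[
\limsup_N\|\Phi_t(\mu_N)-\mu\|\le e^{-t}\sup_N\|\mu_N-\mu\|,
\]
so $\Omega_\mu$ occurs.
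\end{proof}

\subsection{The Central Limit Theorem}

For an integral form $g$ represented by $f$, write $\xi_k[g]=\xi_k(S_\mu f)$. This does not depend on the choice of $f$, it is linear in $g$, and its $L^q$ norm is at most $C\|g\|$. Below, $\epsilon\in(0,b-1/2)$ is a constant that may be decreased finitely many times.

\begin{proof}[Proof of Theorem \ref{clt}]
\textbf{FIRST STEP.} We freeze the derivative at $\mu$. For a regular functional $V$ on $O_3$ and a block $(n,n')$, define $R_{n,n'}(V)$ on $\Gamma$ by
\begin{equation}\label{block}
V(\mu_{n'})-V(\Phi_{\log(n'/n)}(\mu_n))=\sum_k\frac{\xi_k\big[dV(\mu)e^{\log(n'/k)A}\big]}{k+1}+R_{n,n'}(V).
\end{equation}
This remainder is linear in $V$. We claim that
\begin{equation}\label{key}
R_{n,n'}(V)=O_\Gamma\big(n^{-1/2-\epsilon}\,\tn V_3\big).
\end{equation}
Assume $\tn V_3\le1$ and keep the notation of Lemma \ref{leminterp}. Since $dV_k(\mu)=dV(\mu)e^{\log(n'/k)A}$ and $\alpha>1/2$, by \eqref{interp} it suffices to show that
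\[
H=\sqrt n\sum_k\frac{\xi_k\big(F_k(\mu_k)-F_k(\mu)\big)}{k+1}=O_\Gamma(n^{-\epsilon}).
\]

The H\"older continuity of $F_k$ does not help directly, since $\|\mu_k-\mu\|$ is not small. We approximate $F_k$ by a map that is smooth enough for Lemma \ref{lemaverage}. Let $\eta=n^{-a/4}$, and for $m\in O_2$ define
\[
\tilde f_k(m)(x)=\frac{w(x)}\eta\Big[V_k\Big(m+\frac\eta{w(x)}(\delta_x-m)\Big)-V_k(m)\Big],\qquad\tilde F_k(m)=S_m\tilde f_k(m).
\]
The perturbation of $m$ has norm at most $(1+2L)\eta<r$, so the whole segment stays in $O_3$. The map $\tilde F_k$ is regular. Taylor's formula and \eqref{time}, which now holds on $O_3$, give
\[
\|\tilde F_k(m)-F_k(m)\|\le C\eta^\alpha,\qquad\tn{\tilde F_k}_2\le\frac C\eta,\qquad\|\tilde F_k(m)-\tilde F_{k-1}(m)\|\le\frac C{\eta n}.
\]
Set
\[
h_k(m)=P_m\Big(1_{\{w\le1/\eta\}}\,\big|\tilde F_k(m)-\tilde F_k(\mu)\big|^2\Big).
\]
The real-bilinear map $(F,F')\mapsto1_{\{w\le1/\eta\}}F\bar F'$ from $\cV\times\cV$ to $\cV$ has norm at most $1/\eta$. So $(h_k)$ satisfies the assumptions of Lemma \ref{lemaverage} with $c=C\eta^{-3}$. Also $h_k(\mu)=0$.

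Since $|F_k(m)|\le Cw$, we have
\[
P_m\big(|F_k(m)-F_k(\mu)|^2\big)\le2h_k(m)+C\eta^{2\alpha}P_m(w^2)+C\eta^{q-2}P_m(w^q).
\]
Lemma \ref{lemaverage} therefore bounds the predictable bracket of $H$:
\[
\langle H\rangle=O_\Gamma\big(\eta^{-3}n^{-a}+\eta^{2\alpha}+\eta^{q-2}\big)=O_\Gamma(n^{-4\epsilon}).
\]
Stop the martingale just before its bracket exceeds $u=n^{-2\epsilon}$, and use $\E|H|^2\le C$. This gives
\[
\E(1_\Gamma|H|)\le\sqrt u+C\,\PP\big(\Gamma\cap\{\langle H\rangle>u\}\big)^{1/2}\le Cn^{-\epsilon},
\]
which proves \eqref{key}.

\medskip
\textbf{SECOND STEP.} We compute brackets on a block. Let $g_k$ be deterministic integral forms with $\|g_k\|\le c$ and $\|g_k-g_{k-1}\|\le c/n$. Then
\begin{equation}\label{bracket}
\frac1n\sum_k\Big(\E\big(|\xi_k[g_k]|^2\mid\cF_k\big)-\sigma^2(g_k)\Big)=O_\Gamma(c^2n^{-\epsilon}).
\end{equation}
To see this, take $c=1$ and let $F_k$ be the image under $S_\mu$ of $y\mapsto g_k(\delta_y-\mu)$. On $\Gamma$, the conditional variance is $(P_{\mu_k}|F_k|^2-|P_{\mu_k}F_k|^2)(X_k)$. Apply Lemma \ref{lemaverage}, with the constant $C/\eta$, to
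\[
h_k(m)=1_{\{w\le1/\eta\}}\Big(P_m\big(1_{\{w\le1/\eta\}}|F_k|^2\big)-|P_mF_k|^2\Big).
\]
By \textbf{L1}, this function differs from $P_m|F_k|^2-|P_mF_k|^2$ by at most $C\eta^{q-2}w^q$. So the left-hand side of \eqref{bracket} is $O_\Gamma(\eta^{-1}n^{-a}+\eta^{q-2})$, as required.

\medskip
\textbf{THIRD STEP.} We construct $\cW$. Let $n_j=2^jn_0$, write $R_j=R_{n_j,n_{j+1}}$, and let $J$ be defined by $n_J\le N<n_{J+1}$. Cut $[n_0,N]$ at the points $n_j$, and apply \eqref{block} on each block with $V=U_{\log(N/n')}$. Summing, we obtain on $\Gamma$
\begin{equation}\label{tele}
\begin{split}
U(\mu_N)-U(\mu)={}&U_{\log(N/n_0)}(\mu_{n_0})+\sum_{k=n_0}^{N-1}\frac{\xi_k\big[\ell e^{\log(N/k)A}\big]}{k+1}\\
&+\sum_{j<J}R_j\big(U_{\log(N/n_{j+1})}\big)+R_{n_J,N}(U_0).
\end{split}
\end{equation}
By \eqref{key}, the last term is $O_\Gamma(N^{-1/2-\epsilon})$. In the first and third terms we replace $U_t$ by the quasi-polynomial $G_t$ of Lemma \ref{expansion}. By \eqref{key}, this costs
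\[
O_\Gamma\Big(N^{-b}+\sum_{j<J}(n_j/N)^bn_j^{-1/2-\epsilon}\Big)=O_\Gamma(N^{-1/2-\epsilon}).
\]

By linearity, $t\mapsto R_j(G_{t-\log n_{j+1}})$ is a random quasi-polynomial of bounded degree. As $\re\kappa\le1/2$ on $\cE$, its coefficients are $O_\Gamma((1+j)^Cn_j^{-\epsilon})$, which is summable in $j$. Hence
\[
\cW_1(t)=G_{t-\log n_0}(\mu_{n_0})+\sum_{j\ge0}R_j\big(G_{t-\log n_{j+1}}\big)
\]
is a random quasi-polynomial, defined almost surely on $\Gamma$. For $u\ge0$ we have $\tn{G_{-u}}_3\le C(1+u)^Ce^{u/2}$. So the contribution of the indices $j\ge J$ to $\cW_1(\log N)$ is
\[
O_\Gamma\Big(\sum_{j\ge J}(1+j-J)^C(n_j/N)^{1/2}n_j^{-1/2-\epsilon}\Big)=O_\Gamma(N^{-1/2-\epsilon}).
\]

Let $\pi_+$ be the sum of the $\pi_z$ with $\re z>1/2$, and put
\[
\cW_2(t)=\sum_{k\ge n_0}\frac{\xi_k\big[\ell\pi_+e^{(t-\log k)A}\big]}{k+1}.
\]
This is also a random quasi-polynomial. Indeed, each of its coefficients is a martingale series whose $k$-th term has $L^2$ norm at most $Ck^{-\re z}(\log k)^C$ for some $z$ with $\re z>1/2$. Both $\cW_1$ and $\cW_2$ are real-valued.

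With $\cW=\cW_1+\cW_2$, identity \eqref{tele} becomes
\begin{equation}\label{final}
U(\mu_N)-U(\mu)-\cW(\log N)=M_N+O_\Gamma(N^{-1/2-\epsilon}),\qquad M_N=\sum_{k\ge n_0}\frac{\xi_k[g_{\log(N/k)}]}{k+1},
\end{equation}
where
\[
g_t=\ell(I-\pi_+)e^{tA}\quad\text{for }t>0,\qquad g_t=-\ell\pi_+e^{tA}\quad\text{for }t\le0.
\]

\medskip
\textbf{FOURTH STEP.} We find the limit of $M_N$. We use the martingale central limit theorem in its stable form \cite[Theorem 3.2 and Corollary 3.1]{HH}. Let $(Y_{N,k})_{k\le k_N}$ be real martingale increments for a filtration that does not depend on $N$. Suppose that $\sum_k\E|Y_{N,k}|^q\to0$, and that the bracket converges in probability to a finite random variable $\Theta$. Then, for every event $B$ and every real $u$,
\[
\E\big(1_Be^{iu\sum_kY_{N,k}}\big)\longrightarrow\E\big(1_Be^{-u^2\Theta/2}\big).
\]

Put $\hat g_t=e^{t/2}g_t$. It decays exponentially as $t\to-\infty$. Let $c_N=1$ if $p=0$ and $c_N=(\log N)^{2p-1}$ otherwise. Let $v$ be the variance announced in the theorem. We first check that
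\begin{equation}\label{riemann}
\frac1{c_N}\sum_{k\ge n_0}\frac k{(k+1)^2}\,\sigma^2(\hat g_{\log(N/k)})\longrightarrow v.
\end{equation}
The sum is a Riemann sum for $\int_{-\infty}^{\log(N/n_0)}\sigma^2(\hat g_t)\,dt$. Recall also that the principal part of $\ell_\zeta$ at $z\in\Lambda$ is $\sum_{j\ge0}\ell\pi_z(D-z)^j(\zeta-z)^{-j-1}$.

If $p=0$, then $\ell\pi_z=0$ whenever $\re z=1/2$. So $\hat g_t$ decays exponentially in both directions, and
\[
\int_{\mathbb R}e^{-i\omega t}\hat g_t\,dt=\ell_{1/2+i\omega}.
\]
Plancherel's theorem for the Hilbert seminorm $\sigma$ gives $\int_{\mathbb R}\sigma^2(\hat g_t)\,dt=v$, and \eqref{riemann} follows. When $\lambda<1/2$, this integral is $\int_0^\infty e^{-t}\sigma^2(\ell e^{tD})\,dt$.

If $p\ge1$, then as $t\to+\infty$,
\[
\hat g_t=\frac{t^{p-1}}{(p-1)!}\sum_{z\in\Lambda,\ \re z=1/2}e^{it\operatorname{Im}z}\phi_z+o(t^{p-1}).
\]
In $\sigma^2(\hat g_t)$, the cross terms between distinct values of $z$ oscillate, and their integral is $o(c_N)$. The diagonal terms give \eqref{riemann}.

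Now write $\sqrt{N/c_N}\,M_N=\sum_kY_{N,k}$, with
\[
Y_{N,k}=\frac{\sqrt k}{(k+1)\sqrt{c_N}}\,\xi_k[\hat g_{\log(N/k)}].
\]
The terms $k>N^2$ are negligible in $L^2$. We have
\[
\sum_k\E|Y_{N,k}|^q\le C\sum_kk^{-q/2}\big(c_N^{-1/2}\|\hat g_{\log(N/k)}\|\big)^q.
\]
In both cases, $c_N^{-1/2}\|\hat g_{\log(N/k)}\|$ is bounded in $(N,k)$ and tends to $0$ for each fixed $k$. So this sum tends to $0$ by dominated convergence.

Next apply \eqref{bracket} to the forms $\frac{\sqrt{nk}}{k+1}\hat g_{\log(N/k)}$ on the blocks $(n_j,n_{j+1})$, after cutting at $N$ the block that contains $N$. The bracket of $\sum_kY_{N,k}$ differs from the left-hand side of \eqref{riemann} by
\[
O_\Gamma\Big(\sum_jn_j^{-\epsilon}\max_{n_j\le k<n_{j+1}}c_N^{-1}\|\hat g_{\log(N/k)}\|^2\Big),
\]
and this bound tends to $0$ for the same reason. Outside $\Gamma$, only the finitely many indices $k<T$ contribute, and the bracket tends to $0$. Hence the bracket converges in probability to $v1_\Gamma$.

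By \eqref{final}, the convergence stated in the theorem holds conditionally on every event $B\subset\Gamma$ of positive probability. Finally, up to a null set, split $\Omega_\mu$ into countably many disjoint events, each contained in one of the events $\Gamma$. Define $\cW$ on each piece by the corresponding construction. Summing over the pieces completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $\kappa_0=1-\lambda<1/2$. Every other element of $\cE$ has a strictly larger real part. In the proof of Lemma \ref{expansion}, the non-linear terms only produce exponents with real part at least $2\kappa_0$, and $e^{tA}\pi_\lambda=e^{-\kappa_0t}\pi_\lambda$. So the component of $G_t$ with exponent $\kappa_0$ is $e^{-\kappa_0t}V$ for a functional $V$, and $e^{\kappa_0t}U_t\to V$ in the norm $\tn\cdot_3$. Consequently
\[
V\circ\Phi_t=e^{-\kappa_0t}V,\qquad dV(\mu)=\ell\pi_\lambda=\phi.
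\]
On $\Gamma$, the corresponding component of $\cW(t)$ is $We^{-\kappa_0t}$, with
\[
W=n_0^{\kappa_0}V(\mu_{n_0})+\sum_{j\ge0}n_{j+1}^{\kappa_0}R_j(V)+\sum_{k\ge n_0}\frac{k^{\kappa_0}}{k+1}\,\xi_k[\phi].
\]
The convergence to $W$ now follows from Theorem \ref{clt}.

Let $N=n_J$ with $J\to\infty$. By \eqref{block}, restricting the two series to $j<J$ and $k<N$ turns the right-hand side into $N^{\kappa_0}V(\mu_N)$. With \eqref{key}, we obtain
\[
N^{1/2-\kappa_0}\big(W-N^{\kappa_0}V(\mu_N)\big)=Z_N+O_\Gamma(N^{-\epsilon}),\qquad Z_N=N^{1/2-\kappa_0}\sum_{k\ge N}\frac{k^{\kappa_0}}{k+1}\,\xi_k[\phi].
\]
The sequence $Z_N$ is bounded in $L^2$, and $\E(Z_N\mid\cF_N)=0$. The argument of the fourth step applies to it with $g_t=e^{-\kappa_0t}\phi\,1_{\{t\le0\}}$. So, conditionally on any event of positive probability contained in $\Gamma$, $Z_N$ converges in law to a centered Gaussian variable $Z$ with variance $\sigma^2(\phi)/(2\lambda-1)>0$.

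Let $B=\Gamma\cap\{W=c\}$ and $Y_N=1_{\{N<T\}}N^{1/2-\kappa_0}(c-N^{\kappa_0}V(\mu_N))$. Since $Y_N$ is $\cF_N$-measurable,
\[
\E\big(Z_N\,\PP(B\mid\cF_N)\arctan Y_N\big)=0.
\]
Now $\PP(B\mid\cF_N)\to1_B$ in $L^2$, and $Y_N-Z_N\to0$ in probability on $B$. Therefore $\E(1_BZ_N\arctan Z_N)\to0$. By uniform integrability, this expectation also converges to $\PP(B)\,\E(Z\arctan Z)$. Since $\E(Z\arctan Z)>0$, we conclude that $\PP(B)=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AFP} D. Aldous, B. Flannery and J. L. Palacios. Two applications of urn processes: the fringe analysis of search trees and the simulation of quasi-stationary distributions of Markov chains. \emph{Probab. Engrg. Inform. Sci.} 2, 1988.
\bibitem{BC} M. Bena\"im and B. Cloez. A stochastic approximation approach to quasi-stationary distributions on finite spaces. \emph{Electron. Commun. Probab.} 20, 2015.
\bibitem{BCP} M. Bena\"im, B. Cloez and F. Panloup. Stochastic approximation of quasi-stationary distributions on compact spaces and applications. \emph{Ann. Appl. Probab.} 28, 2018.
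\bibitem{BLR} M. Bena\"im, M. Ledoux and O. Raimond. Self-interacting diffusions. \emph{Probab. Theory Related Fields} 122, 2002.
\bibitem{BR} M. Bena\"im and O. Raimond. Self-interacting diffusions IV: rate of convergence. \emph{Electron. J. Probab.} 16, 2011.
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{BDD} B. Bercu, P. Del Moral and A. Doucet. Fluctuations of interacting Markov chain Monte Carlo methods. \emph{Stochastic Process. Appl.} 122, 2012.
\bibitem{Bi} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 1957.
\bibitem{BGZ} J. Blanchet, P. Glynn and S. Zheng. Analysis of a stochastic approximation algorithm for computing quasi-stationary distributions. \emph{Adv. in Appl. Probab.} 48, 2016.
\bibitem{DT} F. Delarue and A. Tse. Uniform in time weak propagation of chaos on the torus. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 61, 2025.
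\bibitem{DM1} P. Del Moral and L. Miclo. On convergence of chains with occupational self-interactions. \emph{Proc. R. Soc. Lond. A} 460, 2004.
\bibitem{DM2} P. Del Moral and L. Miclo. Self-interacting Markov chains. \emph{Stoch. Anal. Appl.} 24, 2006.
\bibitem{DJL} K. Du, Y. Jiang and J. Li. Empirical approximation to invariant measures for McKean--Vlasov processes: mean-field interaction vs self-interaction. \emph{Bernoulli} 29, 2023.
\bibitem{FJ} R. Flenghi and B. Jourdain. Central limit theorem over non-linear functionals of empirical measures: beyond the iid setting. arXiv:2204.06482, 2022.
\bibitem{FS} C. Foias and J.-C. Saut. Linearization and normal form of the Navier--Stokes equations with potential forces. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 4, 1987.
\bibitem{Fo} G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. \emph{ESAIM Probab. Stat.} 19, 2015.
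\bibitem{FMPV} G. Fort, E. Moulines, P. Priouret and P. Vandekerkhove. A central limit theorem for adaptive and interacting Markov chains. \emph{Bernoulli} 20, 2014.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{He} C. C. Heyde. On central limit and iterated logarithm supplements to the martingale convergence theorem. \emph{J. Appl. Probab.} 14, 1977.
\bibitem{IKM} A. Iksanov, K. Kolesko and M. Meiners. Asymptotic fluctuations in supercritical Crump--Mode--Jagers processes. \emph{Ann. Probab.} 52, 2024.
\bibitem{Ja} S. Janson. Asymptotics of fluctuations in Crump--Mode--Jagers processes: the lattice case. \emph{Adv. in Appl. Probab.} 50(A), 2018.
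\bibitem{JMV} S. Janson, C. Mailler and D. Villemonais. Fluctuations of balanced urns with infinitely many colours. \emph{Electron. J. Probab.} 28, 2023.
\bibitem{JT} B. Jourdain and A. Tse. Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. \emph{Electron. J. Probab.} 26, 2021.
\bibitem{MV} C. Mailler and D. Villemonais. Stochastic approximation on noncompact measure spaces and application to measure-valued P\'olya processes. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{MRS} K. Maulik, P. Roy and T. Sadhukhan. Asymptotic properties of generalized elephant random walks. Preprint, 2024.
\bibitem{Mu} N. M\"uller. Central limit theorem analogues for multicolour urn models. Preprint, 2016.
\bibitem{Pe} M. Pelletier. Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. \emph{Ann. Appl. Probab.} 8, 1998.
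\bibitem{Zh} L.-X. Zhang. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. \emph{Ann. Appl. Probab.} 26, 2016.
\end{thebibliography}

\end{document}
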